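# LONG-RUN VARIANCE PRECONDITIONING WITHOUT OBSERVING THE NOISE: A STEP-SIZE THRESHOLD AND VARIANCE EQUALIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LRV-SGD scales each coordinate of a stochastic gradient by the inverse square root of an online estimate of the long-run noise variance. The method was proposed for observable noise, but an optimizer usually sees only noisy gradients. We ask what it learns when the estimator receives these gradients instead. For mixing additive noise and step sizes $\eta t^{-a}$, $0\le a<1$, we answer this question near a nondegenerate local minimum of a possibly non-convex objective. The estimate is consistent if and only if $a>1/3$. For $a<1/3$, including small constant step sizes, it tends to zero. When no variance floor is imposed, the normalized preconditioner nevertheless converges almost surely, and its limit is the unique scaling under which all coordinates of the *parameter* have the same variance. For a diagonal Hessian and vanishing steps, this scaling is curvature divided by long-run variance, so it depends on curvature in the opposite way to Newton's method.

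## 1 INTRODUCTION

We consider preconditioned stochastic gradient descent (SGD) for an objective $F:\mathbb R^d\to\mathbb R$:
$$\theta_{t+1}=\theta_t-\eta_tP_tG_t,\qquad G_t=\nabla F(\theta_t)+z_t,\qquad P_t=\operatorname{diag}(p_t).\tag{1}$$
The noise $z_t$ is centered and stationary, and may be correlated in time. Its accumulated effect in coordinate $i$ is measured by the *long-run variance* (LRV) $\omega_i=\sum_{k\in\mathbb Z}\operatorname{Cov}(z_{0,i},z_{k,i})$.

Anonymous (2027) proposes LRV-SGD, which aims at the scales $p_i\propto\omega_i^{-1/2}$. It estimates $\omega_i$ by the recursive method of Wu (2009), from squared partial sums over blocks of length about $t^{1/3}$. The algorithm takes $z_t$ itself as an input. This is a strong requirement, since knowing both $G_t$ and $z_t$ amounts to knowing the exact gradient. The obvious substitute is to pass $G_t$ to the estimator, as RMSProp and Adam do with their second-moment estimates. We call this *closed-loop LRV-SGD* and ask: **which preconditioner does it learn?**

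Near a minimum, $\nabla F(\theta_t)$ is small compared with $z_t$, so one might expect the substitution to be harmless. However, for a fixed step size and fixed scales, gradient sums telescope:
$$\sum_{j=s}^{t}G_j=(\eta P)^{-1}(\theta_s-\theta_{t+1}).\tag{2}$$
On long blocks, the estimator therefore measures how far the parameter moves. This displacement depends on the scales, which in turn depend on the estimate. A non-diagonal Hessian couples all coordinates in this feedback loop. The main difficulty is to show that the loop settles down, and that its limit does not depend on the early history of the run.

### 1.1 Our contributions

1. We show that the closed-loop estimate converges to the true LRV exactly when the step-size exponent satisfies $a>1/3$ (Theorems 3.2, 3.4 and 3.5). In this range, observing the noise is unnecessary.
2. For $a<1/3$, including small constant steps, we prove that the estimate vanishes at the exact order $t^{a-1/3}$. With a positive variance floor, the method reverts to unpreconditioned SGD. Without a floor, and with a wide enough clipping range, the scales converge almost surely at a polynomial rate to those that equalize the parameter variances (Theorem 3.4).

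The Hessian and the long-run covariance need not be diagonal or commute. The results include the centering, smoothing, clipping and periodic refreshing in the original algorithm.

### 1.2 Related work

**Long-run variance estimation.** The closest work is Anonymous (2027), which tests LRV-SGD numerically with observed noise and gives no convergence theorem for it. Wu (2009) analyzes the estimator for a stationary input. Block estimators are applied to SGD iterates for statistical inference by Chen et al. (2020), Zhu et al. (2023), Roy & Balasubramanian (2023) and Li et al. (2026). The comparison between block length and inverse step size is familiar from this literature. There, the estimate does not influence the trajectory.

**Adaptive preconditioning.** Leluc & Portier (2023) derive the asymptotic law of SGD when its preconditioner converges. An & Huo (2026) study averaged SGD under a condition on how quickly the preconditioner stabilizes. Massé & Ollivier (2020) prove local convergence for methods such as RMSProp, which average one-step statistics. Our statistic has growing memory, and its limit depends to leading order on the preconditioner itself. We use the frozen-parameter method of stochastic approximation (Kushner & Yin, 2003), but must first prove that the scales vary slowly.

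**Stationary SGD and feedback.** Relations among gradients at stationarity underlie the step-size diagnostics of Pflug (1983) and Yaida (2019). The Lyapunov equation for the covariance of preconditioned SGD is standard (Mandt et al., 2017). In adaptive control, it is classical that a biased estimate inside a feedback loop can still produce a meaningful controller (Åström & Wittenmark, 1973). Our final convergence argument borrows the relative-entropy Lyapunov function for replicator dynamics in stable games (Hofbauer & Sandholm, 2009).

## 2 PRELIMINARIES

**Notations:** Powers, quotients and maxima of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_r$ for the $L^r$ norm. Constants $c,C,\delta>0$ may change from line to line. The relation $X_t=\widetilde O(t^b)$ means that $X_t=O(t^{b'})$ for every $b'>b$, with a possibly random implied constant. The step sizes are $\eta_t=\eta t^{-a}$ with $\eta>0$ and $a\in[0,1)$.

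**Assumption 2.1.** *There are a closed set $\mathcal U\subseteq\mathbb R^d$ and a function $\widetilde F\in C^2(\mathbb R^d)$ such that:*

- *(i) $\nabla F=\nabla\widetilde F$ on $\mathcal U$;*
- *(ii) $\nabla^2\widetilde F$ is Lipschitz, and $\mu I\preceq\nabla^2\widetilde F\preceq C_LI$ for some $\mu>0$;*
- *(iii) the minimizer $\theta_*$ of $\widetilde F$ is an interior point of $\mathcal U$.*

We set $H=\nabla^2F(\theta_*)$ and work on the confinement event
$$\mathcal E=\{\theta_t\in\mathcal U\text{ for all sufficiently large }t\}.$$

Every nondegenerate local minimum of a $C^3$ objective has such a neighborhood: multiply the second-order Taylor remainder by a cutoff function. Thus $\mathcal E$ contains the event $\{\theta_t\to\theta_*\}$. For constant steps, the results are mainly informative when $\mathcal U=\mathbb R^d$ or the noise is bounded.

For example, take the tilted double-well objective of Anonymous (2027, Section 5.2), with $\mathcal U=[-1.3,-0.6]^{10}$, $|z_{t,i}|\le1/2$ and $\eta_tp_{t,i}\le1/5$. The update preserves coordinatewise order and moves the two extreme corners of $\mathcal U$ inward. Hence $\mathcal E$ occurs surely if $\theta_1\in\mathcal U$.

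### 2.1 Dependence of the gradient noise

**Assumption 2.2.** *The process $\{z_t\}_{t\in\mathbb Z}$ is strictly stationary and centered, with all moments finite. Its strong mixing coefficients $\alpha_z(k)$ decay faster than every power of $k$. With $\gamma(k)=\mathbb E[z_0z_k^\top]$, the matrix $\Omega=\sum_{k\in\mathbb Z}\gamma(k)$ is positive definite.*

Thus $\omega_i=\Omega_{ii}$. The moment and mixing conditions hold for Gaussian AR(1) noise and for bounded functions of uniformly ergodic Markov chains.

We use two standard inequalities (Doukhan, 1994, Sections 1.2 and 1.4).

- If $X$ depends on the noise up to time $0$ and $Y$ on the noise from time $k$ onward, then $|\operatorname{Cov}(X,Y)|\le8\alpha_z(k)^{1/2}\|X\|_4\|Y\|_4$. In particular, $\sum_k|k|\|\gamma(k)\|<\infty$.
- A centered sequence, not necessarily stationary, whose mixing coefficients are at most $\alpha_z$ satisfies $\|\sum_{s=1}^nX_s\|_r\le C_r\sqrt n\sup_s\|X_s\|_{r+1}$ for every $r\ge2$.

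### 2.2 LRV-SGD in closed loop

Fix $c_0>0$. The block starting times are $1$ and the positive integers of the form $\lfloor c_0k^{3/2}\rfloor$. Let $b(s)$ be the start of the block containing $s$. Define
$$\ell_s=s-b(s)+1,\qquad W_s=\sum_{j=b(s)}^sG_j,\qquad \bar G_t=\frac1t\sum_{s\le t}G_s,\qquad D_t=\sum_{s\le t}\ell_s.$$
Wu's centered estimator, applied to the gradients, is
$$\widehat\omega_t=\frac1{D_t}\sum_{s\le t}(W_s-\ell_s\bar G_t)^2.\tag{3}$$
Blocks near time $t$ have length asymptotic to $\frac32c_0^{2/3}t^{1/3}$. Hence $D_t\sim\frac9{16}c_0^{2/3}t^{4/3}$ and $\sum_{s\le t}\ell_s^2=O(t^{5/3})$.

For weights $\sigma_i>0$ and $x\in(0,\infty)^d$, put
$$\mathcal P(x)=\frac{\chi(x)}{\sqrt x},\qquad \chi(x)=\Big(\frac1d\sum_j\frac{\sigma_j^2}{x_j}\Big)^{-1/2},\qquad \bar\sigma^2=\frac1d\sum_j\sigma_j^2.$$
The original method takes $\sigma_i^2$ to be the marginal noise variances. Any positive weights are allowed here. The vector $p=\mathcal P(x)$ is *normalized*, meaning that $\sum_i\sigma_i^2p_i^2=d$, and it is unchanged when $x$ is multiplied by a positive scalar.

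Fix a smoothing parameter $\rho\in(0,1]$, a floor $\tau\ge0$ and a bound $R\ge1$. Let $\operatorname{clip}$ be the projection onto $\mathcal B=[1/R,R]^d$. Start from $p_0=\mathbf 1$. At equally spaced refresh times after a finite warm-up, set
$$p_t=\operatorname{clip}\big((1-\rho)p_{t-1}+\rho\,\mathcal P(\widehat\omega_t\vee\tau)\big).\tag{4}$$
At other times, or if $\widehat\omega_t\vee\tau$ has a zero coordinate, set $p_t=p_{t-1}$. For $a=0$ and $\tau>0$, equations (1), (3) and (4) are Algorithm 1 of Anonymous (2027) with $G_t$ replacing $z_t$ in the estimator.

### 2.3 Stationary covariance at fixed scales

For $p\in\mathcal B$, $P=\operatorname{diag}(p)$ and $0<\epsilon\le1/(RC_L)$, consider the frozen recursion
$$\vartheta_{s+1}=\vartheta_s-\epsilon P\big(\nabla\widetilde F(\theta_*+\vartheta_s)+z_s\big).\tag{5}$$
It contracts the norm $\|P^{-1/2}\cdot\|$ by the factor $1-\epsilon\mu/R$. Starting it in the remote past therefore gives a stationary solution $\vartheta^{\epsilon,p}$ with all moments finite. Set $\Sigma_\epsilon(p)=\operatorname{Cov}(\vartheta_0^{\epsilon,p})/\epsilon$. For any $p>0$, let $\Sigma_0(p)$ solve
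$$PH\Sigma_0+\Sigma_0HP=P\Omega P.\tag{6}$$

The next two lemmas describe how these covariances depend on the scales. Both are proved in Appendix A.

**Lemma 2.3.** *Uniformly over $p,p'\in\mathcal B$,*
$$\|\vartheta_0^{\epsilon,p}\|_r\le C_r\sqrt\epsilon,\qquad \|\mathbb E\vartheta_0^{\epsilon,p}\|\le C\epsilon,\qquad \|\vartheta_0^{\epsilon,p}-\vartheta_0^{\epsilon,p'}\|_r\le C_r\sqrt\epsilon\,\|p-p'\|.$$
*On $\mathcal B$, both the supremum norm and the Lipschitz constant of $\Sigma_\epsilon-\Sigma_0$ are at most $C\sqrt\epsilon$.*

Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $H^{-1}\Omega$, and let $\kappa=\lambda_+/\lambda_-$.

**Lemma 2.4.** *The map $\Sigma_0$ is homogeneous of degree one, and $\frac12\lambda_-P\preceq\Sigma_0(p)\preceq\frac12\lambda_+P$. Let $T(q)\in\mathbb R^d$ be the diagonal of $\Sigma_0(1/q)$. On each compact subset of $(0,\infty)^d$,*
$$\langle q-q',T(q)-T(q')\rangle\le-c\|q-q'\|^2.\tag{7}$$

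Inequality (7) is what prevents the feedback loop from cycling.

## 3 LIMITS OF THE CLOSED-LOOP PRECONDITIONER

Throughout this section, Assumptions 2.1 and 2.2 hold. If $a>0$, then $\eta$ is arbitrary. If $a=0$, we require $\eta\le\eta_0$, where $\eta_0>0$ depends only on $\widetilde F$, the noise law, $R$ and the weights $\sigma_i$. **All statements about the trajectory hold almost surely on $\mathcal E$.**

We first show that the scales change slowly, even though they are ratios of estimates that may vanish. Write $\widetilde p_t=\operatorname{clip}\mathcal P(\widehat\omega_t\vee\tau)$.

**Lemma 3.1.** *Eventually $\widehat\omega_t>0$, and*
$$\|p_{t+1}-p_t\|+\|p_t-\widetilde p_t\|=\widetilde O(t^{-2/3}),\qquad \|\theta_t-\theta_*\|^2=\widetilde O(t^{-\min\{a,2/3\}}).\tag{8}$$
*If $a\le1/3$, then also*
$$\sqrt{D_t\widehat\omega_{t,i}}=\Big(\sum_{s\le t}W_{s,i}^2\Big)^{1/2}+\widetilde O(t^{a/2+1/6}).\tag{9}$$

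### 3.1 Rapidly decreasing step sizes

When $a>1/3$, a block is much shorter than the relaxation time $1/\eta_t$. The iterates do not have time to cancel the noise within a block, and the intended preconditioner is recovered.

**Theorem 3.2.** *If $1/3<a<1$, then*
$$\widehat\omega_t-\omega=\widetilde O\big(t^{-\min\{3a-1,\,1\}/6}\big),\qquad p_t\to\operatorname{clip}\mathcal P(\omega\vee\tau).$$

### 3.2 Constant and slowly decreasing step sizes

For $a<1/3$, write $\Sigma=\Sigma_0$ if $a>0$ and $\Sigma=\Sigma_\eta$ if $a=0$. The endpoints of a typical partial block are now almost independent. In view of (2), this leads to
$$g_i(p)=2\Sigma(p)_{ii}/p_i^2.$$

**Lemma 3.3.** *Let $a<1/3$ and $n=\lceil t^{2/5}\rceil$. For some $\delta>0$,*
$$\frac{\eta_t}{n}\sum_{s=t+1}^{t+n}W_s^2=g(p_t)+O(t^{-\delta}).$$

The scales are self-consistent when $p\propto g(p)^{-1/2}$. The explicit factors $p_i$ cancel from this relation, leaving the condition that $\Sigma(p)$ has a constant diagonal. Our main theorem shows that the algorithm finds this point.

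**Theorem 3.4.** *Let $0\le a<1/3$.*

*(i) For every $i$, we have $\widehat\omega_{t,i}\asymp t^{a-1/3}$. If $\tau>0$, then $p_t\to\operatorname{clip}(\bar\sigma^{-1}\mathbf 1)$.*

*(ii) Suppose $\tau=0$ and $R\ge3\kappa\max\{\bar\sigma,1/\bar\sigma\}$. There is exactly one normalized $p^*\in\mathcal B$ such that*
$$\Sigma(p^*)_{11}=\dots=\Sigma(p^*)_{dd}.\tag{10}$$
*Let $v$ be this common value. For some $\delta>0$,*
$$p_t=p^*+O(t^{-\delta}),\qquad t^{1/3-a}\,\widehat\omega_{t,i}\to\frac{32\,v}{9(1+a)\,\eta\,c_0^{2/3}\,(p_i^*)^2}.$$
*The sample covariance matrix of $\{(\theta_s-\theta_*)/\sqrt{\eta_s}\}_{s\le t}$ converges to $\Sigma(p^*)$. In particular, all $d$ sample variances converge to $v$.*

*(iii) In the setting of (ii), let $p^0$ be the normalized solution of (10) for $\Sigma_0$. Then $p^*=p^0$ if $a>0$, and $\|p^*-p^0\|\le C\sqrt\eta$ if $a=0$.*

The convergence is global in the preconditioner. No condition is placed on the scales or on the state of the estimator when the iterates enter $\mathcal U$. The limit is also independent of the block scale, the smoothing parameter and the refresh schedule.

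### 3.3 The critical exponent

At $a=1/3$, the block length and the relaxation time are comparable. A fixed fraction of the accumulated noise is then canceled.

**Theorem 3.5.** *If $a=1/3$, then $\widehat\omega_t$ does not converge to $\omega$, for any $\eta,c_0>0$.*

Together, the three theorems show that the closed-loop estimate is consistent if and only if $a>1/3$.

## 4 THE VARIANCE-EQUALIZING PRECONDITIONER

We now compare the learned scales $p^0$ with the intended scales $\mathcal P(\omega)$.

**Corollary 4.1.** *The limit $p^0$ has the following properties.*

- *(i) If $H$ is diagonal, then $p_i^0\propto H_{ii}/\omega_i$.*
- *(ii) In general, $\max_ip_i^0/\min_ip_i^0\le\kappa$. In particular, $p^0\propto\mathbf 1$ if $\Omega$ is a multiple of $H$.*

*Proof.* For diagonal $H$, equation (6) gives $\Sigma_0(p)_{ii}=p_i\omega_i/(2H_{ii})$. For (ii), Lemma 2.4 gives $\lambda_-p_i^0\le2\Sigma_0(p^0)_{ii}\le\lambda_+p_i^0$, and the middle term does not depend on $i$. ∎

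**Conditioning.** Suppose $H$ is diagonal and all $\omega_i$ are equal. The intended method leaves the condition number of $H$ unchanged. The closed-loop method has $P^0H\propto H^2$, so it squares the condition number. This happens even for independent isotropic noise.

**Noise aligned with curvature.** The relation $\Omega=H$ is the information identity for a well-specified likelihood with independent data. Under this relation, closed-loop LRV-SGD switches its own preconditioning off, however different the $\omega_i$ are.

**Stationary loss.** The feedback can also lower the noise floor. Multiplying (6) by $P^{-1}$ and taking traces shows that the stationary excess loss is, to leading order,
$$\tfrac\epsilon2\operatorname{tr}(H\Sigma_0(p))=\tfrac\epsilon4\langle p,\omega\rangle.$$
Let $H\propto I$ and $\sigma_i=1$, and let $m_r$ be the power mean of order $r$ of the numbers $\omega_i^{-1/2}$. Then
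$$\langle p^0,\omega\rangle=\frac d{m_4^2}\le\frac d{m_{-1}m_2}=\langle\mathcal P(\omega),\omega\rangle,$$
with strict inequality unless all $\omega_i$ agree. In this case, the scales learned without seeing the noise give a lower stationary loss than those computed from the true LRVs, at the same small step size.

## 5 CONCLUSION

A long-run variance estimator that is fed its own optimizer's gradients has two regimes. If the step size decays faster than $t^{-1/3}$, it measures the noise. If the step size decays more slowly, it measures the motion of the parameter, and the resulting preconditioner equalizes the parameter variances. We have not identified the limit at $a=1/3$. Convergence of the scales for large constant steps, or along trajectories that keep moving between wells, also remains open.

## A PROOFS OF THE PRELIMINARY RESULTS

In all proofs, we translate so that $\theta_*=0$ and $\widetilde F(0)=0$, and we write $F$ for $\widetilde F$. On $\mathcal E$, recursion (1) holds with this $F$ after a finite time. We take $\eta_0\le1/(RC_L)$, so eventually $\eta_tRC_L\le1$.

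### A.1 A concentration bound

**Lemma A.1.** *Let $J$ be an integer interval. For $s\in J$, let $X_s$ be a centered function of $(z_{s-m+1},\dots,z_s)$ with $\|X_s\|_r\le C_r$ for all $r$. Then $\|\sum_{s\in J}X_s\|_r\le C_r'\sqrt{m|J|}$. Suppose that for each $t$ we have polynomially many such sums, with common constants $C_r$. Then the maximum of $|\sum_{s\in J}X_s|/\sqrt{m|J|}$ over these sums is $\widetilde O(1)$ almost surely.*

*Proof.* Split $J$ into residue classes modulo $m$, of sizes $n_1,\dots,n_m$. Along each class, the mixing coefficients are at most $\alpha_z$. The moment inequality of Section 2.1 and the bound $\sum_j\sqrt{n_j}\le\sqrt{m|J|}$ give the first claim. The second follows from Markov's inequality with large $r$, a union bound and the Borel–Cantelli lemma. ∎

In particular, the strong law holds for $\|z_s\|^2$ and for $(z_{s+1,i}-z_{s,i})^2$, and
$$\max_{1\le s\le s'\le3t}\frac{\|z_s+\dots+z_{s'}\|}{\sqrt{s'-s+1}}=\widetilde O(1).\tag{11}$$

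### A.2 Proof of Lemma 2.3

We repeatedly use the following consequence of contraction. Suppose a stationary sequence with finite moments satisfies
$$X_{s+1}=(I-\epsilon PH_s)X_s+\epsilon Y_s,\qquad \mu I\preceq H_s\preceq C_LI.$$
Taking $L^r$ norms of $P^{-1/2}X_{s+1}$ gives
$$\|X_0\|_r\le C\|Y_0\|_r.\tag{12}$$

**The linear process.** Let $B=I-\epsilon PH$, and let $y_s=-\epsilon\sum_{k\ge0}B^kPz_{s-1-k}$ be the stationary solution of the linearization of (5). Summation by parts and Lemma A.1 give
$$\|y_0\|_r\le C_r\epsilon^2\sum_{k\ge0}e^{-c\epsilon k}\sqrt{k+1}\le C_r\sqrt\epsilon.$$
Taking covariances in $y_1=By_0-\epsilon Pz_0$, we find that $S=\operatorname{Cov}(y_0)/\epsilon$ satisfies
$$PHS+SHP-\epsilon PHSHP=P\gamma(0)P+\sum_{k\ge1}\big[B^kP\gamma(k)P+(B^kP\gamma(k)P)^\top\big].$$
Both $B^k-I$ and its first derivatives in $p$ are $O(\epsilon k)$. Thus the right side is $P\Omega P+O(\epsilon)$ in $C^1(\mathcal B)$.

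The operator on the left has eigenvalues $\lambda+\lambda'-\epsilon\lambda\lambda'\ge\mu/R$, where $\lambda,\lambda'$ range over the eigenvalues of $PH$. It becomes self-adjoint under the substitution $S=P^{1/2}\widetilde SP^{1/2}$, so its inverse is uniformly bounded. Hence $S=\Sigma_0+O(\epsilon)$ in $C^1(\mathcal B)$.

**The nonlinear correction.** Apply (12) to $\vartheta-y$. Here $H_s$ is the average Hessian between $y_s$ and $\vartheta_s$, and $Y_s=-P(\nabla F(y_s)-Hy_s)=O(\|y_s\|^2)$. We obtain
$$\|\vartheta_0-y_0\|_r\le C_r\epsilon.\tag{13}$$
This proves the first two bounds of the lemma and the supremum bound on $\Sigma_\epsilon-\Sigma_0$.

**Dependence on $p$.** Use primes for the processes with scales $p'$, and put $N=I-P(P')^{-1}$. Then $\|N\|\le C\|p-p'\|$ and
$$\vartheta'_{s+1}=\vartheta'_s-\epsilon P(\nabla F(\vartheta'_s)+z_s)+N(\vartheta'_{s+1}-\vartheta'_s).$$
Now let $H_s$ be the average Hessian between $\vartheta_s$ and $\vartheta'_s$. The sequence $\zeta_s=\vartheta'_s-\vartheta_s-N\vartheta'_s$ satisfies
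$$\zeta_{s+1}=(I-\epsilon PH_s)\zeta_s-\epsilon PH_sN\vartheta'_s.$$
By (12), $\|\zeta_0\|_r\le C_r\sqrt\epsilon\|N\|$, which gives the third bound. The same holds for $\zeta^0_s=y'_s-y_s-Ny'_s$.

The difference $\zeta-\zeta^0$ satisfies the recursion preceding (12), with
$$Y_s=-P\big[(H_s-H)(\zeta^0_s+Ny'_s)+H_sN(\vartheta'_s-y'_s)\big].$$
Since $\|H_s-H\|_r\le C_r\sqrt\epsilon$, Hölder's inequality and (13) give $\|Y_0\|_r\le C_r\epsilon\|N\|$. Therefore
$$\|(\vartheta'_0-\vartheta_0)-(y'_0-y_0)\|_2\le C\epsilon\|p-p'\|.$$
Finally, $\operatorname{Cov}(\vartheta_0')-\operatorname{Cov}(\vartheta_0)$ is the symmetric part of $\operatorname{Cov}(\vartheta_0'-\vartheta_0,\vartheta_0'+\vartheta_0)$. It differs from its linear counterpart by $O(\epsilon^{3/2}\|p-p'\|)$. Dividing by $\epsilon$ proves the Lipschitz bound. ∎

### A.3 Proof of Lemma 2.4

Homogeneity follows from (6). Let $Q=P^{-1}=\operatorname{diag}(q)$ and $K=(H+\mathrm i\nu Q)^{-1}$. Plancherel's theorem gives
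$$\Sigma_0(p)=\int_0^\infty e^{-sPH}P\Omega Pe^{-sHP}\,ds=\frac1{2\pi}\int_{\mathbb R}K\Omega K^*\,d\nu.$$
This expression is linear and increasing in $\Omega$. By (6), it equals $P/2$ when $\Omega=H$. The matrix bounds follow from $\lambda_-H\preceq\Omega\preceq\lambda_+H$.

Fix $\nu\ne0$ and a vector $\xi$. Put $x=K\xi$ and $x'=K'\xi$, where $K'$ corresponds to $q'$. Then $\mathrm i\nu(Qx-Q'x')=-H(x-x')$, so $(x-x')^*(Qx-Q'x')$ has zero real part. Expanding this relation gives
$$x^*(Q-Q')x-x'^*(Q-Q')x'=-(x-x')^*(Q+Q')(x-x').$$
Sum over the columns $\xi$ of $\Omega^{1/2}$ and integrate:
$$\langle q-q',T(q)-T(q')\rangle=-\frac1{2\pi}\int_{\mathbb R}\big\|(Q+Q')^{1/2}(K-K')\Omega^{1/2}\big\|_{\rm F}^2\,d\nu.$$
Now $K-K'=\mathrm i\nu K(Q'-Q)K'$. For $\nu\in[1,2]$ and $q,q'$ in a compact set, every factor other than $Q'-Q$ has a uniformly bounded inverse. This proves (7). ∎

## B SLOW VARIATION AND CONSISTENCY

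### B.1 Proof of Lemma 3.1

Write $V_t=D_t\widehat\omega_t$.

**Step 1: a lower bound on $V_t$.** Smoothness and $\eta_tRC_L\le1$ give, for large $t$,
$$\begin{aligned}F(\theta_{t+1})&\le F(\theta_t)-\tfrac{\eta_t}2\|P_t^{1/2}\nabla F(\theta_t)\|^2+\tfrac{\eta_t}2\|P_t^{1/2}z_t\|^2\\&\le(1-\mu\eta_t/R)F(\theta_t)+\tfrac12R\eta_t\|z_t\|^2.\end{aligned}\tag{14}$$
By (11), $\theta_t$ and $G_t$ are $\widetilde O(1)$. If $a=0$, summing (14) also gives $\limsup t^{-1}\sum_{s\le t}\|G_s\|^2\le C$, with $C$ independent of $\eta$. Next, for large $s$,
$$\|(G_{s+1}-G_s)-(z_{s+1}-z_s)\|\le C_LR\eta_s\|G_s\|.$$
We have $\mathbb E(z_{1,i}-z_{0,i})^2>0$, since otherwise $\gamma(k)_{ii}$ would be constant in $k$, contradicting $0<\omega_i<\infty$. Thus, if $a>0$ or $\eta_0$ is small,
$$\liminf_{t\to\infty}\frac1t\sum_{s<t}(G_{s+1,i}-G_{s,i})^2>0.$$
When $s-1,s,s+1$ lie in one block, $G_{s+1}-G_s$ is the second difference in $s$ of $W_s-\ell_s\bar G_t$. These indices contribute at most $16V_{t,i}$ to the sum. The remaining $O(t^{2/3})$ indices contribute $\widetilde O(t^{2/3})$. Hence $V_{t,i}\ge ct$ eventually.

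**Step 2: from block sums to scales.** We claim that, for $w\in\{1/6,1/3\}$,
$$W_t=\widetilde O(t^w)\quad\Longrightarrow\quad\|p_{t+1}-p_t\|+\|p_t-\widetilde p_t\|=\widetilde O(t^{2w-1}).\tag{15}$$
Summing over blocks gives $\bar G_t=\widetilde O(t^{w-1/3})$. Also $\bar G_{t+1}-\bar G_t=\widetilde O(t^{-1})$. By the triangle inequality, updating the centering in (3) changes $\sqrt{V_{t,i}}$ by $\widetilde O(t^{5/6-1})$. Adding the new summand changes $V_{t,i}$ by $\widetilde O(t^{2w})$. Since $V_{t,i}\ge ct$ and $D_{t+1}/D_t=1+O(1/t)$,
$$\log\widehat\omega_{t+1,i}-\log\widehat\omega_{t,i}=\widetilde O(t^{2w-1}).$$
The vector $\widetilde p_t$ is a Lipschitz function of $\log\widehat\omega_t$, so its increments obey the same bound.

The refresh map (4), viewed as a function of $p_{t-1}$, fixes $\widetilde p_t$ and is $(1-\rho)$-Lipschitz. Thus $\|p_t-\widetilde p_t\|\le(1-\rho)\|p_{t-1}-\widetilde p_t\|$ at each refresh. Refreshes are a bounded distance apart, so summing a geometric series proves (15).

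**Step 3: from scales to iterates.** We claim that, for $b>0$,
$$p_{t+1}-p_t=\widetilde O(t^{-b})\quad\Longrightarrow\quad\theta_t=\widetilde O(t^{-\min\{a,b\}/2}).\tag{16}$$
Step 1 covers $a=0$. Otherwise fix $0<\beta<\min\{a,b\}$, and put $m=\lceil t^\beta\rceil$ and $h=m\eta_t$, so that $h\to0$. The total variation of $\eta_sP_s$ on $[t,t+m]$ is $O(\eta_t)$. Summation by parts and (11) give
$$\max_{j<m}\Big\|\sum_{s=t}^{t+j}\eta_sP_sz_s\Big\|\le he_t,\qquad e_t=\widetilde O(t^{-\beta/2}).$$
Since $\nabla F$ is Lipschitz, it follows that $\max_{j\le m}\|\theta_{t+j}-\theta_t\|\le Ch(\|\theta_t\|+e_t)$ and
$$\theta_{t+m}=\theta_t-\Big(\sum_{s=t}^{t+m-1}\eta_sP_s\Big)\nabla F(\theta_t)+O(h^2\|\theta_t\|+he_t).$$
The matrix in parentheses is at least $hI/(2R)$. Smoothness, strong convexity and Young's inequality now give
$$F(\theta_{t+m})\le(1-ch)F(\theta_t)+Che_t^2.$$
Because $a<1$, we have $m/t=o(h)$. Induction along the times $t\mapsto t+m$ therefore yields $F(\theta_t)=O(t^{-\beta'})$ for every $\beta'<\beta$. The bound on $\theta_{t+j}-\theta_t$ covers intermediate times. Letting $\beta$ increase to $\min\{a,b\}$ proves (16).

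**Step 4: bootstrapping.** Step 1 gives $W_t=\widetilde O(t^{1/3})$. By (15) and (16),
$$p_{t+1}-p_t=\widetilde O(t^{-1/3}),\qquad \theta_t=\widetilde O(t^{-\min\{a,1/3\}/2}).$$
If $a\ge1/3$, summing $G_j=z_j+\nabla F(\theta_j)$ over a block gives $W_t=\widetilde O(t^{1/6})$. If $a<1/3$, use instead
$$G_j=(\eta_jP_j)^{-1}(\theta_j-\theta_{j+1}).\tag{17}$$
On the current block, $(\eta_jP_j)^{-1}$ has size and total variation $\widetilde O(t^a)$. Summation by parts gives $W_t=\widetilde O(t^{a/2})$. In either case, (15) with $w=1/6$, followed by (16), proves (8).

For $a\le1/3$, sum (17) by parts over $[1,t]$ and use (8). This gives $t\bar G_t=\widetilde O(t^{a/2+1/3})$. Removing the centering therefore changes $\sqrt{V_{t,i}}$ by at most $Ct^{5/6}\|\bar G_t\|=\widetilde O(t^{a/2+1/6})$, which is (9). ∎

### B.2 Proof of Theorem 3.2

Let $Z_s=\sum_{j=b(s)}^sz_j$. Then $\mathbb EZ_{s,i}^2=\ell_s\omega_i+O(1)$. Apply Lemma A.1 to $t^{-1/3}(Z_{s,i}^2-\mathbb EZ_{s,i}^2)$, $s\le t$, with $m=O(t^{1/3})$. We obtain
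$$\sum_{s\le t}Z_{s,i}^2=\omega_iD_t+\widetilde O(t).$$
Set $a'=\min\{a,2/3\}$. By (8) and (11), $W_s-Z_s=\widetilde O(s^{1/3-a'/2})$ and $\bar G_t=\widetilde O(t^{-a'/2})$. The triangle inequality gives
$$\sqrt{D_t\widehat\omega_{t,i}}=\Big(\sum_{s\le t}Z_{s,i}^2\Big)^{1/2}+\widetilde O(t^{5/6-a'/2}).$$
Dividing by $\sqrt{D_t}\asymp t^{2/3}$ proves the rate. The limit of $p_t$ follows from (8). ∎

## C AVERAGING

### C.1 Comparison with the frozen recursion

Assume $a\le1/3$. Put $n=\lceil t^{2/5}\rceil$ and $J_t=\{t+1,\dots,t+n\}$. Choose a deterministic $1/t$-net of $\mathcal B$ with $O(t^d)$ points. Let $p$ be a net point nearest to $p_t$, and set $\vartheta=\vartheta^{\eta_t,p}$. Every probabilistic estimate below is applied simultaneously to all net points, so no independence between $p_t$ and the noise is needed. Expectations are computed for fixed scales and then evaluated at $p$.

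By Lemma 2.3 and Borel–Cantelli, $\vartheta_s/\sqrt{\eta_t}=\widetilde O(1)$ uniformly over the net and over $|s|\le3t$. By (8), on $[t-2n,t+n]$ the matrices $\eta_sP_s-\eta_tP$ have size and total variation $\eta_t\widetilde O(t^{-4/15})$. Since $G_s=\widetilde O(1)$, contraction gives
$$\|P^{-1/2}(\theta_{s+1}-\vartheta_{s+1})\|\le(1-c\eta_t)\|P^{-1/2}(\theta_s-\vartheta_s)\|+\eta_t\widetilde O(t^{-4/15}).$$
We have $n\eta_t\ge\eta t^{1/15}$, so the initial difference is negligible after $n$ steps. Uniformly for $t-n\le s\le t+n+1$,
$$(\theta_s-\vartheta_s)/\sqrt{\eta_t}=\widetilde O(t^{1/6-4/15})=\widetilde O(t^{-1/10}).\tag{18}$$
For $s\in J_t$ and large $t$, we have $b(s)\ge t-n$. Summing (17) by parts and using (18) gives
$$\sqrt{\eta_t}\,W_s=P^{-1}(\vartheta_{b(s)}-\vartheta_{s+1})/\sqrt{\eta_t}+\widetilde O(t^{-1/10}).$$

Replace each $\vartheta_j$ by the solution of (5) started from zero at time $j-\lceil t^{11/30}\rceil$. Since $\eta_tt^{11/30}\ge\eta t^{1/30}$, the error is smaller than every power of $t$, both almost surely and in $L^r$. The squared normalized displacements now have bounded moments and depend only on the latest $m=O(t^{11/30})$ noise variables. Lemma A.1, with $\sqrt{m/n}=O(t^{-1/60})$, yields
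$$\frac{\eta_t}n\sum_{s\in J_t}W_{s,i}^2=\frac1n\sum_{s\in J_t}\frac{\mathbb E(\vartheta_{\ell_s,i}-\vartheta_{0,i})^2}{\eta_tp_i^2}+\widetilde O(t^{-1/60}).\tag{19}$$
The same argument gives
$$\frac1n\sum_{s\in J_t}\frac{\theta_s}{\sqrt{\eta_s}}=\frac{\mathbb E\vartheta_0}{\sqrt{\eta_t}}+o(1),\qquad \frac1n\sum_{s\in J_t}\frac{\theta_s\theta_s^\top}{\eta_s}=\frac{\mathbb E\vartheta_0\vartheta_0^\top}{\eta_t}+o(1).\tag{20}$$

### C.2 Proof of Lemma 3.3

Fix $\beta\in(a,1/3)$. If $\ell\ge t^\beta$, approximate $\vartheta_\ell$ by the solution started from zero at time $\lfloor\ell/2\rfloor$. Contraction and the covariance inequality of Section 2.1 show that $\operatorname{Cov}(\vartheta_\ell,\vartheta_0)$ is smaller than every power of $t$. The corresponding summand in (19) is therefore $2\Sigma_{\eta_t}(p)_{ii}/p_i^2+O(t^{-1})$.

The other summands are bounded and make up a fraction $O(t^{\beta-1/3})$ of $J_t$. By Lemma 2.3, we may replace $\Sigma_{\eta_t}$ by $\Sigma$ and $p$ by $p_t$, at a cost of $O(t^{-\delta})$. ∎

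### C.3 Proof of Theorem 3.5

Put $\epsilon=\eta_t$. For the linear process of Appendix A.2, the bound $\sum_kk\|\gamma(k)\|<\infty$ gives
$$\operatorname{Cov}(y_\ell,y_0)=B^\ell\operatorname{Cov}(y_0)+O(\epsilon^2).$$
Let $A=P^{1/2}HP^{1/2}$ and $\widetilde\Sigma=P^{-1/2}\Sigma_0(p)P^{-1/2}$. Then $A\succeq(\mu/R)I$, and (6) gives $2\operatorname{tr}(A\widetilde\Sigma)=\langle p,\omega\rangle$. Using (13), uniformly for $r=\epsilon\ell$ in a bounded interval,
$$\begin{aligned}\sum_i\frac{\mathbb E(\vartheta_{\ell,i}-\vartheta_{0,i})^2}{\epsilon p_i}&=2\operatorname{tr}\big((I-e^{-rA})\widetilde\Sigma\big)+o(1)\\&\le\frac{1-e^{-r\mu/R}}{\mu/R}\langle p,\omega\rangle+o(1).\end{aligned}$$
The last fraction is strictly less than $r$ for $r>0$. When $a=1/3$, the numbers $\eta_t\ell_s$, $s\in J_t$, are asymptotically uniformly distributed on $[0,\frac32\eta c_0^{2/3}]$. Hence (19) gives, for some $c>0$ and all large $t$,
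$$\sum_{s\in J_t}\langle p_t,W_s^2\rangle\le(1-c)\langle p_t,\omega\rangle\sum_{s\in J_t}\ell_s.$$
Suppose that $\widehat\omega_t\to\omega$. By (8), $p_t$ has a limit $p_\infty>0$. Summing the last inequality over consecutive windows and using (9), we obtain $\langle p_\infty,\omega\rangle\le(1-c)\langle p_\infty,\omega\rangle$, a contradiction. ∎

## D PROOF OF THEOREM 3.4

By Lemmas 2.3 and 2.4, after decreasing $\eta_0$ we have
$$\tfrac38\lambda_-\le\Sigma(p)_{ii}/p_i\le\tfrac34\lambda_+\quad\text{on }\mathcal B,\qquad\text{and hence}\qquad \frac{g_i(p)}{g_j(p)}\le2\kappa\frac{p_j}{p_i}.\tag{21}$$

**Step 1: a recursion for the estimate.** Set $t_1=1$ and $t_{k+1}=t_k+\lceil t_k^{2/5}\rceil$. Define
$$M_t=\sum_{s\le t}\eta_s^{-1},\qquad x_k=\frac1{M_{t_k}}\sum_{s\le t_k}W_s^2,\qquad h_k=1-\frac{M_{t_k}}{M_{t_{k+1}}}.$$
Then $h_k\asymp(t_{k+1}-t_k)/t_k$, so $h_k\to0$ and $\sum_kh_k=\infty$. Lemma 3.3 gives
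$$x_{k+1}=x_k+h_k\big(g(p_{t_k})-x_k+O(t_k^{-\delta})\big).\tag{22}$$
By (21), $g$ is bounded above and away from zero. Thus $x_k$ eventually lies in a deterministic compact subset of $(0,\infty)^d$. By (9),
$$\widehat\omega_{t_k}=\frac{M_{t_k}}{D_{t_k}}\big(x_k+O(t_k^{-\delta})\big),\qquad \frac{M_t}{D_t}\sim\frac{16\,t^{a-1/3}}{9(1+a)\eta c_0^{2/3}}.\tag{23}$$
Asymptotics for $\widehat\omega_{t_k}$ extend to all $t$ by (9), because $\sum_{s\le t}W_s^2$ is nondecreasing and $t_{k+1}/t_k\to1$. This gives the order stated in (i). If $\tau>0$, then eventually $\widehat\omega_t\vee\tau=\tau\mathbf 1$, and (8) completes the proof of (i).

From now on, assume the hypotheses of (ii). By (8), (23) and the scale invariance of $\mathcal P$,
$$p_{t_k}=\operatorname{clip}\mathcal P(x_k)+O(t_k^{-\delta}).\tag{24}$$

**Step 2: clipping becomes inactive.** Let
$$\Lambda=\limsup_{k\to\infty}\max_{i,j}\sqrt{x_{k,i}/x_{k,j}}<\infty.$$
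Clipping does not increase the largest ratio between coordinates. Equations (21) and (24) therefore give $g_i(p_{t_k})/g_j(p_{t_k})\le2\kappa\Lambda+o(1)$. For any $L>2\kappa\Lambda$, equation (22) then implies, for large $k$,
$$x_{k+1,i}-Lx_{k+1,j}\le(1-h_k)(x_{k,i}-Lx_{k,j}).$$
Thus $\limsup_k(x_{k,i}-Lx_{k,j})\le0$. It follows that $\Lambda^2\le2\kappa\Lambda$, so $\Lambda\le2\kappa$.

Define
$$q(x)=\frac{\sqrt x}{\sum_j\sqrt{x_j}},\qquad \mathcal K=\Big\{q\ge0:\ \sum_iq_i=1,\ \ q_i\le3\kappa q_j\text{ for all }i,j\Big\}.$$
The set $\mathcal K$ is a compact convex subset of $(0,\infty)^d$, and eventually $q(x_k)\in\mathcal K$.

For $q\in\mathcal K$, put $\pi(q)=\mathcal P(q^2)=\chi(q^2)/q$. Normalization gives $\min_i\pi_i(q)\le1/\bar\sigma\le\max_i\pi_i(q)$. The ratios between coordinates are at most $3\kappa$, so our assumption on $R$ gives $\pi(q)\in\mathcal B$. Since $\mathcal P(x)=\pi(q(x))$, the clipping in (24) can eventually be removed.

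**Step 3: the equilibrium.** Consider the continuous map that sends $q'\in\mathcal K$ to $q(g(\pi(q')))$. By (21), the coordinates of its image have ratios at most $\sqrt{2\kappa\cdot3\kappa}\le3\kappa$. It therefore maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point $q^*$. For $p^*=\pi(q^*)$, we have $g(p^*)\propto(p^*)^{-2}$, which is (10).

Let $\widetilde T(q)$ be the diagonal of $\Sigma(\pi(q))/\chi(q^2)$. If $a>0$, homogeneity gives $\widetilde T=T$. If $a=0$, Lemma 2.3 shows that $\widetilde T-T$ has supremum norm and Lipschitz constant $O(\sqrt\eta)$ on $\mathcal K$. After decreasing $\eta_0$, inequality (7) holds for $\widetilde T$ in both cases. Since $\widetilde T(q^*)\propto\mathbf 1$ and $\sum_i(q_i-q_i^*)=0$,
$$\langle q-q^*,\widetilde T(q)\rangle\le-c\|q-q^*\|^2\qquad\text{for all }q\in\mathcal K.\tag{25}$$

By (21), any normalized solution of (10) in $\mathcal B$ has coordinate ratios at most $2\kappa$, and so equals $\pi(q)$ for some $q\in\mathcal K$. For this $q$, the left side of (25) is zero. Hence $q=q^*$, which proves uniqueness.

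For (iii), write $p^0=\pi(q^0)$. Since $T(q^0)\propto\mathbf 1$, inequality (25) gives
$$c\|q^0-q^*\|^2\le\langle q^0-q^*,T(q^0)-\widetilde T(q^0)\rangle\le C\sqrt\eta\,\|q^0-q^*\|.$$
The map $\pi$ is Lipschitz on $\mathcal K$, so (iii) follows.

**Step 4: convergence.** Consider the relative entropy
$$\Psi(x)=\sum_iq_i^*\log\frac{q_i^*}{q_i(x)},\qquad \partial_i\Psi(x)=\frac{q_i(x)-q_i^*}{2x_i}.$$
When $q=q(x)\in\mathcal K$, we have $\Psi(x)\asymp\|q-q^*\|^2$. Also
$$\langle\nabla\Psi(x),x\rangle=0,\qquad \frac{g_i(\mathcal P(x))}{x_i}=\frac{2\Sigma(\mathcal P(x))_{ii}}{\chi(x)^2}.$$
On the compact set from Step 1, inequality (25) therefore gives
$$\langle\nabla\Psi(x),g(\mathcal P(x))-x\rangle=\frac{\chi(q^2)}{\chi(x)^2}\langle q-q^*,\widetilde T(q)\rangle\le-c\Psi(x).$$
The function $g$ is Lipschitz and $h_k=O(t_k^{-3/5})$. Taylor's formula, (22) and (24) yield
$$\Psi(x_{k+1})\le(1-ch_k)\Psi(x_k)+O(h_kt_k^{-\delta}).$$
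Since $h_k\asymp(t_{k+1}-t_k)/t_k$, induction gives $\Psi(x_k)=O(t_k^{-\delta'})$ for a sufficiently small $\delta'>0$. Thus $p_{t_k}\to p^*$ at a polynomial rate. Between $t_k$ and $t_{k+1}$, the scales move by $\widetilde O(t_k^{-4/15})$, so a polynomial rate holds for all $t$.

Equation (22) now gives $x_k\to g(p^*)=2v/(p^*)^2$, and (23) gives the stated limit of $t^{1/3-a}\widehat\omega_t$.

Finally, sum (20) over consecutive windows. The last incomplete window is negligible by (8). By Lemma 2.3, the right sides of (20) converge to the first and second moments of a law with covariance $\Sigma(p^*)$. Hence the sample covariance converges to $\Sigma(p^*)$. ∎
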